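\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\fixedK}{\mathbb{K}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Reg}{\texttt{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{Logarithmic Regret for Online Control: One Gain or Two?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known algorithms that control a noisy linear system with poly-logarithmic regret, under general strongly convex costs, are improper. They compete with state feedback $u=-Kx$, but do not play it. We ask whether this is necessary, and find that the answer is decided by the law of the noise.

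For Gaussian noise we give an efficient algorithm that plays a single gain matrix in each round and has regret $O(\log T)$. For \emph{every other} finite-variance law of the i.i.d.\ noise coordinates, there is a four-state system on which all such algorithms have regret $\Omega(\sqrt T)$. In high dimension the efficient ones have linear regret, unless $\mathrm{NP}=\mathrm{RP}$. In contrast, the average of two state-feedback loops attains regret $O(\log T)$ under all of these laws.
\end{abstract}

\section{Introduction}

A learner is called proper if it predicts with hypotheses of the same form as those it competes against. When the hypothesis class is not convex, properness can be expensive. For the squared loss, a learner that selects among finitely many predictors is confined to slow rates, while a learner that averages them obtains fast ones.

The usual benchmark in online control is the class of linear state-feedback policies $u=-Kx$, and the cost is not convex in the gain $K$. Agarwal, Hazan and Singh \cite{ahs} obtained poly-logarithmic regret for strongly convex costs by leaving this class. Their controller is overparametrized, and acts on the last $\Theta(\log T)$ disturbances. They observed that the earlier semidefinite approach \cite{cohen}, which does produce gain matrices, loses the curvature of the costs. This explains why one particular method is slow. It leaves a more basic question:
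\begin{center}
\emph{How far beyond state feedback must a controller go to have logarithmic regret against state feedback?}
\end{center}

We show that one gain is enough if and only if the noise is Gaussian, and that two gains are always enough. In particular every bounded law, which is the case treated in \cite{ahs}, falls on the side where improperness is necessary.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Noise & Costs & Controller & Regret\\
\hline\hline
\cite{cohen} & Gaussian & quadratic & one gain, with injected noise & $O(\sqrt T)$\\ \hline
\cite{akbari} & Gaussian & quadratic & one gain & $O(\log T)$, conditional\\ \hline
\cite{ahs} & i.i.d., bounded & strongly convex & memory $\Theta(\log T)$ & $O(\log^7T)$\\ \hline
\cite{simchowitz} & adversarial & strongly convex & memory $\Theta(\log T)$ & $\poly(\log T)$\\ \hline
{\bf here} & Gaussian & strongly convex & one gain & $O(\log T)$\\ \hline
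{\bf here} & any other law & strongly convex & one gain & $\Omega(\sqrt T)$\\ \hline
{\bf here} & any law & strongly convex & two gains & $O(\log T)$\\ \hline
\end{tabular}
\end{center}

\subsection{Our Results}

We work with a known linear dynamical system
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,
\end{equation}
where the coordinates of the noise are independent with a common law $\mu$. After choosing $u_t$, the learner is shown a strongly convex function $c_t$ and pays $c_t(x_t,u_t)$. A proper learner commits in advance to a gain $K_t$ and plays $u_t=-K_tx_t$ (Definition~\ref{def:proper}).

When $\mu$ is Gaussian, we run the natural gradient method of \cite{ahs} internally and round each iterate to a gain. The rounding can only decrease the steady-state covariance. For Gaussian vectors, a smaller covariance lowers every convex cost at once.

When $\mu$ is not Gaussian, the regression of one noise variable on a weighted sum of two is nonlinear. We use this to build a cost under which a linear controller profits from remembering the previous state. A proper controller can remember only by writing into the plant. It has two equally good ways of doing so, and the choice between them costs $\Omega(\sqrt T)$. With $n$ memory cells, the choice encodes \textsc{Max-Cut}.

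Finally, we give a randomized proper learner with the property that the \emph{average of two independent runs} has logarithmic regret. The averaged controller keeps one extra vector of the dimension of the state, whatever the horizon. The resulting minimax rates in $T$, for worst-case systems, are as follows.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Controller & $\mu$ Gaussian & $\mu$ not Gaussian\\
\hline\hline
one gain & $\Theta(\log T)$ & $\tilde\Theta(\sqrt T)$\\ \hline
two gains & $\Theta(\log T)$ & $\Theta(\log T)$\\ \hline
\end{tabular}
\end{center}

\subsection{Related Work}

Disturbance-action policies were brought to online control in \cite{abhks}. The fast rate of \cite{ahs} has since been extended to partial observation \cite{ssh}, adversarial noise \cite{fs,simchowitz}, and unbounded or degenerate noise \cite{ito}. Xu \cite{xu} competes with general policy classes by tracking counterfactual trajectories. None of these controllers is restricted to state feedback. Our concern is the form of the controller, more than the power of the logarithm.

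The works nearest to ours are \cite{cohen} and \cite{akbari}, both on quadratic costs. The rounding map that we use, and its covariance inequality, are due to Cohen et al.\ \cite{cohen}. Akbari et al.\ \cite{akbari} prove $O(\log T)$ regret for a Riccati iteration, on the condition that its iterates stay bounded, which they verify for scalar systems. Quadratic costs see only the second moments of the noise, so the dichotomy above does not arise for them.

In learning theory, the gap between proper and improper learning is well known for the squared loss \cite{lbw} and the logistic loss \cite{hkl,fklms}. Perturbing a tie between two minimizers is the standard route to a slow rate, and our task is to determine when the dynamics allow a tie. Audibert's star estimator \cite{audibert} shows that mixing two predictors restores fast rates in statistical aggregation. Our two-gain theorem is an online analogue with dynamics, and it borrows lazy resampling from \cite{gvw}.

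In control theory, dynamic controllers are known to help under $\ell_1$ criteria even when the state is observed \cite{dbd}. Signalling through the plant goes back to Witsenhausen \cite{wits}. Stabilization is NP-hard when the entries of the gain are constrained \cite{bt}, whereas our hard instances are stable, have well-conditioned costs, and need no constraint on the gain. The characterization of the Gaussian law by linearity of regression is classical \cite{klr}. We reprove the case that we need.

\section{Problem Setting}

The system \eqref{eq:lds} starts at $x_1=0$ and runs for $T\ge2$ rounds. We write $z_t=(x_t,u_t)$. The costs are fixed before the game begins. The total cost of an algorithm $\mathcal A$ is
\[
J_T(\mathcal A)=\E\Big[\sum_{t=1}^Tc_t(z_t)\Big],
\]
with the expectation taken over the noise and any randomness of $\mathcal A$. The policy $u_t=-Kx_t$ has trajectory $z^K_t=(x_t^K,u_t^K)$ and total cost $J_T(K)$.

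\paragraph{Assumptions.} As in \cite{ahs}, the learner knows the dynamics and the law of the noise.

\begin{assumption}\label{ass:noise}
The coordinates of $w_1,w_2,\dots$ are independent, and have a common law $\mu$ with mean $0$ and variance $1$.
\end{assumption}

Centered Gaussian noise with any nonsingular covariance is brought to this form by a change of coordinates.

\begin{assumption}\label{ass:cost}
Each $c_t$ is differentiable and $\alpha$-strongly convex, and $|\nabla c_t(z)|\le G(1+|z|)$ for all $z$.
\end{assumption}

\begin{definition}[Stable Gains]
For $\kappa\ge1$ and $0<\gamma<1$, the set $\K(\kappa,\gamma)$ consists of the matrices $K$ with $\|K\|\le\kappa$ and $\|(A-BK)^i\|\le\kappa^2(1-\gamma)^i$ for all $i\ge0$.
\end{definition}

This compact set contains the strongly stable gains of \cite{cohen} and the diagonal strongly stable gains of \cite{ahs}. We never require diagonalizability. The closed loops in our lower bounds are nilpotent.

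\begin{definition}[Proper Learner]\label{def:proper}
A learner is \emph{proper with lag $j$} if it plays $u_t=-K_tx_t$, where the matrix $K_t$ is a function of $c_1,\dots,c_{t-1}$, of $x_1,\dots,x_{t-j}$, and of a private random seed.
\end{definition}

Some lag is needed for the definition to have content, since every action can be written as $-K_tx_t$ once $x_t\neq0$ is known. Our proper algorithms choose their gains from the costs and the seed alone, so they are proper with every lag. The parameter updates in \cite{cohen,akbari,ahs} likewise ignore the realized states. Our lower bounds allow arbitrary matrices $K_t$. They hold with lag two for every non-Gaussian law, and with lag one for the Rademacher law, which is uniform on $\{\pm1\}$.

\paragraph{Regret Formulation.} Fix $\K=\K(\kappa,\gamma)$, and assume that the learner is given some $\fixedK\in\K$. We measure
\[
\Reg=J_T(\mathcal A)-\min_{K\in\K}J_T(K).
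\]

\section{Preliminaries}

\paragraph{Notation.} Let $d$ be the larger of the state and action dimensions. We write $|\cdot|$ for the Euclidean norm, and $\|Y\|_2=(\E|Y|^2)^{1/2}$ for the $L^2$ norm over the noise. In the upper bounds, $C$ denotes a quantity that is polynomial in $d,\kappa,\gamma^{-1},\|B\|,G,\alpha^{-1}$ and independent of $T$. It may change from line to line. Assumption~\ref{ass:cost} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lip}
|\E c_t(Y)-\E c_t(Y')|\le G\,(1+\|Y\|_2+\|Y'\|_2)\,\|Y-Y'\|_2 .
\end{equation}

\subsection{Two-Gain Controllers}

\begin{definition}[Two-Gain Controller]
Given gain sequences $K'_t$ and $K''_t$, the two-gain controller starts from $s_1=0$ and sets
\begin{align*}
u_t&=-\tfrac12\big[K'_t(x_t+s_t)+K''_t(x_t-s_t)\big],\\
s_{t+1}&=\tfrac12\big[(A-BK'_t)(x_t+s_t)-(A-BK''_t)(x_t-s_t)\big].
\end{align*}
\end{definition}

The vector $x'_t=x_t+s_t$ satisfies $x'_{t+1}=(A-BK'_t)x'_t+w_t$, and $x''_t=x_t-s_t$ satisfies the same recursion with $K''_t$. Hence $z_t=(z'_t+z''_t)/2$, where $z'_t$ and $z''_t$ are the trajectories that the two gain sequences would produce on their own under the same noise.

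\subsection{Steady State and Surrogate Cost}

Let $H=\lceil\gamma^{-1}\log T\rceil$. The disturbance-action policy \cite{abhks} with parameter $M=(M^{[0]},\dots,M^{[H-1]})$ plays
\[
u_t=-\fixedK x_t+\sum_{i=1}^HM^{[i-1]}w_{t-i}.
\]
Extend the noise to all integer times, and let $z(M)$ be the state-action pair at time $0$ when this policy has run since time $-\infty$. The surrogate cost is $f_t(M)=\E c_t(z(M))$.

Viewing $M$ as a vector, we have $z(M)=z(0)+JM$ for a random matrix $J$. Its Gram matrix $P=\E[J^\top J]$ defines the norm
\[
\|M-M'\|_P=\|z(M)-z(M')\|_2 .
\]
Since $u_t+\fixedK x_t=\sum_iM^{[i-1]}w_{t-i}$, we have $P\succeq(1+\kappa^2)^{-1}I$.

\begin{lemma}[Sufficiency]\label{lem:suff}
There is $1\le R\le C$ such that $\M=\{M:\|z(M)\|_2\le R\}$ contains $0$ and
\[
\min_{M\in\M}\sum_{t=1}^Tf_t(M)\le\min_{K\in\K}J_T(K)+C .
\]
\end{lemma}

\begin{definition}[Rounding]
Let $\Sigma(M)$ be the covariance of $z(M)$, with state block $X(M)$ and action-state block $\Sigma_{ux}(M)$. The rounding of $M$ is the gain $K(M)=-\Sigma_{ux}(M)X(M)^{-1}$.
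\end{definition}

\subsection{Block Costs}

Divide the rounds into consecutive blocks $I_1,I_2,\dots$ of length $\tau=\lceil\gamma^{-1}\log(2\kappa^2)\rceil$. The last block may be shorter. Then $\|(A-BK)^\tau\|\le1/2$ for all $K\in\K$. Define
\[
Z_j(K)=(z^K_t)_{t\in I_j},\qquad F_j(K)=\sum_{t\in I_j}\E c_t(z_t^K).
\]
Let $\Net$ be a maximal $1/T$-separated subset of $\K$ in the operator norm.

\begin{lemma}\label{lem:net}
We have $\log|\Net|\le d^2\log(1+2\kappa T)$ and $\min_{\Net}J_T\le\min_{\K}J_T+C$. There are $1\le L,D\le C$ such that, for all $j$ and all $K,K'\in\K$,
\[
|F_j(K)-F_j(K')|\le L\|Z_j(K)-Z_j(K')\|_2,\qquad\|Z_j(K)-Z_j(K')\|_2\le D .
\]
\end{lemma}

Lemmas~\ref{lem:suff} and \ref{lem:net} are routine, and are proved in Appendix~\ref{app:routine}.

\section{Algorithms \& Statement of Results}

\begin{algorithm}[t]
\caption{Rounded Natural Gradient}\label{alg:one}
\begin{algorithmic}[1]
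\STATE Set $G_f=G(1+R)$, $t_0=R^2+4RG_f/\alpha$, $\eta_t=1/(\alpha(t+t_0))$ and $M_1=0$.
\FOR{$t=1,\dots,T$}
\STATE Play $u_t=-K(M_t)x_t$ and observe $c_t$.
\STATE Set $M_{t+1}=\Pi_{\M}\big(M_t-\eta_tP^{-1}\nabla f_t(M_t)\big)$, projecting in the norm $\|\cdot\|_P$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Lazy Exponential Weights over Gains}\label{alg:two}
\begin{algorithmic}[1]
\STATE \textbf{Input:} learning rate $\eta\le1/(LD)$.
\STATE Let $\pi_1$ be uniform on $\Net$, and draw $K^{(1)}\sim\pi_1$.
\FOR{each block $j=1,2,\dots$}
\STATE Use the gain $K^{(j)}$ in every round of $I_j$.
\STATE Set $\pi_{j+1}(K)\propto\pi_j(K)e^{-\eta F_j(K)}$.
\STATE With probability $\min\{1,\pi_{j+1}(K^{(j)})/\pi_j(K^{(j)})\}$, keep $K^{(j+1)}=K^{(j)}$.
\STATE Otherwise draw $K^{(j+1)}$ with probabilities proportional to $(\pi_{j+1}-\pi_j)_+$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

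\paragraph{One Gain, Gaussian Noise}

\begin{theorem}\label{thm:gauss}
Let $\mu$ be Gaussian and let Assumption~\ref{ass:cost} hold. Algorithm~\ref{alg:one} is proper, plays gains in $\K(R,1/(2R^2))$, and has $\Reg\le C\log T$.
\end{theorem}

The gains thus come from a class whose parameters are polynomially weaker than those of the benchmark, as in \cite{cohen}. Each round uses one gradient of $f_t$ and linear algebra in dimension $\poly(d,H)$. The gradient may be replaced by a polynomial-time Monte Carlo estimate (Section~\ref{sec:gauss}).

\paragraph{One Gain, Any Other Noise} In the next two theorems, ``proper'' means proper with lag two, or with lag one if $\mu$ is Rademacher. The parameters $\alpha,G,\kappa,\gamma$ of the instances depend only on $\mu$, and the costs have $2$-Lipschitz gradients.

\begin{theorem}\label{thm:lower}
Let $\mu$ be non-Gaussian. There are a system with four states and three inputs, a pair of cost functions, and $\delta>0$ with the following property. For all sufficiently large $T$, every proper learner has $\Reg\ge\delta\sqrt T$ on some sequence of costs taken from this pair.
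\end{theorem}

\begin{theorem}\label{thm:hard}
Let $\mu$ be non-Gaussian. There are $\delta>0$ and a family of systems, each with one explicitly given cost $c_t\equiv c$ that can be evaluated in polynomial time, such that:
\begin{enumerate}
\item It is NP-hard to approximate $\min_{K\in\K}\lim_{T\to\infty}J_T(K)/T$ to additive error $\delta$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no proper learner running in time $\poly(d,T)$ guarantees $\Reg\le\delta T+\poly(d)$. For learners whose gains depend on past states, we assume here that $\mu$ can be sampled in polynomial time.
\end{enumerate}
\end{theorem}

The second part excludes every bound of the form $\poly(d)\,T^{1-\Omega(1)}$. For bounded $\mu$, disturbance-action policies do achieve such a bound on the same instances in polynomial time \cite{abhks}.

\paragraph{Two Gains}

\begin{theorem}\label{thm:two}
Let Assumptions~\ref{ass:noise} and \ref{ass:cost} hold.
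\begin{enumerate}
\item There is a learning rate $\eta=1/C$ for which the two-gain controller, driven by two independent runs of Algorithm~\ref{alg:two}, has $\Reg\le C\log T$.
\item With $\eta=\min\{1/(LD),\sqrt{(\log T)/T}\}$, a single run is proper and has $\Reg\le C\sqrt{T\log T}$.
\end{enumerate}
\end{theorem}

The second part shows that Theorem~\ref{thm:lower} is tight up to a factor $\sqrt{\log T}$. No learner of any form improves on $\log T$ (Appendix~\ref{app:log}). Algorithm~\ref{alg:two} enumerates $\Net$, so it is efficient only in fixed dimension. Its analysis uses nothing about the noise except a bound on $\|w_t\|_2$, and this has the following consequence.

\begin{corollary}\label{cor:adv}
Part 1 of Theorem~\ref{thm:two} also holds for an arbitrary unknown sequence of disturbances with $|w_t|\le W$, fixed before the game. In this case $C$ depends polynomially on $W$ as well.
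\end{corollary}
\begin{proof}
Apply the proof of Theorem~\ref{thm:two} to the deterministic noise sequence. The function $F_j$ involves only disturbances that the learner has recovered from \eqref{eq:lds} by the end of block $j$, so the algorithm can be executed.
\end{proof}

\section{Analysis for Gaussian Noise}\label{sec:gauss}

We begin with the properties of the rounding, which are from \cite{cohen}. Let $\Lambda_K$ be the matrix of the map $x\mapsto(x,-Kx)$.

\begin{lemma}\label{lem:round}
Let $M\in\M$, $X=X(M)$ and $K=K(M)$. Then $I\preceq X\preceq R^2I$,
\[
\Lambda_KX\Lambda_K^\top\preceq\Sigma(M),\qquad(A-BK)X(A-BK)^\top\preceq X-I,
\]
and $K\in\K(R,1/(2R^2))$.
\end{lemma}
\begin{proof}
Stationarity gives $X=[A\ B]\,\Sigma(M)\,[A\ B]^\top+I$, and the trace of $\Sigma(M)$ is at most $R^2$. This proves the bounds on $X$. Write $z(M)=(x,u)=\Lambda_Kx+(0,u+Kx)$. The two summands are uncorrelated by the choice of $K$, which gives the first displayed inequality. Substituting it into the stationarity equation gives the second.

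Next, $KK^\top\preceq KXK^\top\preceq R^2I$, so $\|K\|\le R$. Since $X-I\preceq(1-R^{-2})X$, iterating the second inequality gives $\|(A-BK)^i\|^2\le R^2(1-R^{-2})^i$.
\end{proof}

The next lemma compares the true covariance with the steady-state one. It takes the place of the usual reduction to online learning with memory.

\begin{lemma}\label{lem:cov}
Let $\delta_t=t_0/(t+t_0)$. Under Algorithm~\ref{alg:one}, $\mathrm{Cov}(z_t)\preceq(1+\delta_t)\Sigma(M_t)$.
\end{lemma}
\begin{proof}
For $M\in\M$ and any direction $\Delta$,
\begin{equation}\label{eq:grad}
\ip{\nabla f_t(M)}{\Delta}=\E\ip{\nabla c_t(z(M))}{J\Delta}\le G_f\|\Delta\|_P .
\end{equation}
Hence $\|M_{t+1}-M_t\|_P\le\eta_tG_f$, and $X_t=X(M_t)$ satisfies $\|X_{t+1}-X_t\|\le2R\eta_tG_f$. Since $\delta_t\le1$ and $0\le\delta_t-\delta_{t+1}\le1/(t+t_0)$,
\[
\big\|(1+\delta_t)X_t-(1+\delta_{t+1})X_{t+1}\big\|\le\frac{4RG_f/\alpha+R^2}{t+t_0}=\delta_t .
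\]
Let $Y_t=\mathrm{Cov}(x_t)$ and $A_t=A-BK(M_t)$. We claim that $Y_t\preceq(1+\delta_t)X_t$. This holds at $t=1$, where $Y_1=0$. If it holds at $t$, then by Lemma~\ref{lem:round},
\[
Y_{t+1}=A_tY_tA_t^\top+I\preceq(1+\delta_t)(X_t-I)+I=(1+\delta_t)X_t-\delta_tI\preceq(1+\delta_{t+1})X_{t+1}.
\]
To finish, conjugate by $\Lambda_{K(M_t)}$ and apply Lemma~\ref{lem:round} once more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The gains do not depend on the noise, so $z_t$ is a centered Gaussian vector, as is $z(M_t)$. By Lemma~\ref{lem:cov}, $\sqrt{1+\delta_t}\,z(M_t)$ is distributed as $z_t$ plus an independent centered Gaussian vector. Jensen's inequality and \eqref{eq:lip} give
\begin{equation}\label{eq:jensen}
\E c_t(z_t)\le\E c_t\big(\sqrt{1+\delta_t}\,z(M_t)\big)\le f_t(M_t)+G(1+3R)R\,\delta_t .
\end{equation}

By the definition of $P$, the function $f_t$ is $\alpha$-strongly convex in $\|\cdot\|_P$. Fix $M\in\M$ and put $D_t=\|M_t-M\|_P\le2R$. The standard gradient descent inequality \cite{hak}, together with \eqref{eq:grad}, gives
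\[
\sum_{t=1}^T\big(f_t(M_t)-f_t(M)\big)\le\sum_{t=1}^T\Big(\frac{D_t^2-D_{t+1}^2}{2\eta_t}-\frac\alpha2D_t^2+\frac{\eta_tG_f^2}2\Big)\le2\alpha t_0R^2+\frac{G_f^2}{2\alpha}(1+\log T).
\]
Combine this with \eqref{eq:jensen}, the bound $\sum_t\delta_t\le t_0(1+\log T)$, and Lemma~\ref{lem:suff}.
\end{proof}

Gaussianity entered only through the first inequality in \eqref{eq:jensen}. For quadratic costs that inequality follows from Lemma~\ref{lem:cov} alone, so the theorem then holds for every $\mu$.

\paragraph{Inexact Gradients.} Suppose that $\nabla f_t(M_t)$ is replaced by an estimate which, in the norm $\|\cdot\|_{P^{-1}}$, has length at most $G_f$ and expected error at most $1/T$. An average of $\poly(C,T)$ simulated samples of $J^\top\nabla c_t(z(M_t))$, clipped to that length, is such an estimate. Conditionally on the simulation, Lemma~\ref{lem:cov} and \eqref{eq:jensen} are unchanged. The errors add at most $2R$ to the regret.

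\section{Analysis for Two Gains}

The analysis rests on one quantity, the spread of the trajectories under the current weights:
\[
S_j=\mathop{\E}_{K,K'\sim\pi_j}\|Z_j(K)-Z_j(K')\|_2^2 ,
\]
where $K$ and $K'$ are independent. Learning and switching will each cost $O(\eta S_j)$ in block $j$, while averaging two runs will save $\Omega(\alpha S_j)$. We also use $\Delta_j(K)=\E_{K'\sim\pi_j}\|Z_j(K)-Z_j(K')\|_2$, which satisfies $\E_{\pi_j}\Delta_j^2\le S_j$.

\begin{lemma}\label{lem:ew}
We have $\sum_j\E_{\pi_j}F_j\le\min_{\Net}J_T+\eta^{-1}\log|\Net|+\eta L^2\sum_jS_j$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:net}, $\eta|F_j(K)-\E_{\pi_j}F_j|\le\eta L\Delta_j(K)\le1$. Since $e^a\le1+a+a^2$ for $|a|\le1$,
\[
\log\E_{\pi_j}e^{-\eta F_j}\le-\eta\,\E_{\pi_j}F_j+\eta^2L^2S_j .
\]
The left sides sum to $\log\big(|\Net|^{-1}\sum_{K\in\Net}e^{-\eta J_T(K)}\big)\ge-\log|\Net|-\eta\min_{\Net}J_T$.
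\end{proof}

\begin{lemma}\label{lem:track}
In Algorithm~\ref{alg:two}, $K^{(j)}$ has law $\pi_j$. Let $z_t$ be the trajectory of one run, and take $\|\cdot\|_2$ with the gains held fixed. Then $\|z_t\|_2\le C$ for every realization of the gains, and
\[
\E\sum_j\sum_{t\in I_j}\big\|z_t-z_t^{K^{(j)}}\big\|_2\le C\eta\sum_jS_j .
\]
\end{lemma}
\begin{proof}
If $K^{(j)}\sim\pi_j$, the resampling step removes mass $(\pi_j-\pi_{j+1})_+$ and adds mass $(\pi_{j+1}-\pi_j)_+$. This proves the first claim. The ratio
\[
\pi_j(K)/\pi_{j+1}(K)=\E_{K'\sim\pi_j}e^{\eta(F_j(K)-F_j(K'))}
\]
is at least $1/e$. It is also within $2\eta L\Delta_j(K)$ of $1$, because $|e^a-1|\le2|a|$ for $|a|\le1$. Therefore
\[
|\pi_{j+1}(K)-\pi_j(K)|\le6\eta L\Delta_j(K)\pi_j(K).
\]
Put $b_j=\|Z_j(K^{(j+1)})-Z_j(K^{(j)})\|_2$. This vanishes when the gain is kept. Otherwise the triangle inequality bounds it by $\Delta_j(K^{(j)})+\Delta_j(K^{(j+1)})$. Thus
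\begin{equation}\label{eq:move}
\E b_j\le\sum_{K\in\Net}|\pi_{j+1}(K)-\pi_j(K)|\,\Delta_j(K)\le6\eta LS_j .
\end{equation}

Let $e_j=\|x_t-x_t^{K^{(j)}}\|_2$ for the first round $t$ of $I_j$, so that $e_1=0$. Within the block, the difference $x_t-x_t^{K^{(j)}}$ is multiplied by $A-BK^{(j)}$ at each step. Hence $\|z_t-z_t^{K^{(j)}}\|_2\le Ce_j$ for all $t\in I_j$. For any two gains, $x^K_{t+1}-x^{K'}_{t+1}=[A\ B](z^K_t-z^{K'}_t)$. Using this in the last round of $I_j$, together with the choice of $\tau$, we get
\[
e_{j+1}\le e_j/2+\|[A\ B]\|\,b_j .
\]
Here $\|A\|\le\kappa^2+\kappa\|B\|$ and $b_j\le D$. So $e_j\le C$ and $\sum_je_j\le C\sum_jb_j$. The remaining claims follow from \eqref{eq:move} and the bound $\|z_t^K\|_2\le C$ of Appendix~\ref{app:routine}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $K'$ and $K''$ be the gains of the two runs in block $j$. They are independent with law $\pi_j$. By strong convexity,
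\[
\sum_{t\in I_j}\E c_t\Big(\frac{z_t^{K'}+z_t^{K''}}2\Big)\le\frac{F_j(K')+F_j(K'')}2-\frac\alpha8\|Z_j(K')-Z_j(K'')\|_2^2 ,
\]
where the expectation is over the noise. The right side has mean $\E_{\pi_j}F_j-\alpha S_j/8$. The true trajectory is $(z'_t+z''_t)/2$. By \eqref{eq:lip} and Lemma~\ref{lem:track}, substituting it on the left adds at most $C\eta\sum_jS_j$ to the expected total cost. Lemmas~\ref{lem:ew} and \ref{lem:net} now give
\[
\Reg\le C+\frac{\log|\Net|}\eta+\Big(C_1\eta-\frac\alpha8\Big)\sum_jS_j
\]
for some $C_1\le C$ that does not depend on $\eta$. Part 1 follows with $\eta=\min\{1/(LD),\alpha/(8C_1)\}$.

For a single run, the same bound holds without the term $-\alpha/8$. Since $\sum_jS_j\le D^2T$, this proves part 2.
\end{proof}

\section{Reduction to a Two-Stage Problem}

In this section and the next, $\mu$ is not Gaussian, and constants depend on $\mu$ only. Let $\xi,\zeta\sim\mu$ be independent, and put
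\[
p=\xi/2+\zeta,\qquad r=\xi-\tfrac25p=\tfrac25(2\xi-\zeta).
\]
Then $\E r=\E[rp]=0$, $\E r^2=4/5$ and $\E p^2=5/4$. Thus $r$ is the residual of the linear regression of $\xi$ on $p$.

\begin{lemma}\label{lem:reg}
There are a rational $\nu>0$ and a function $\psi(p)\in\{\sin\nu p,\cos\nu p\}$ with $\rho:=\E[r\psi(p)]\ne0$. If $\mu$ is symmetric, then $\psi$ is the sine.
\end{lemma}
\begin{proof}
Suppose that no such $\psi$ exists. By continuity and conjugation, $\E[re^{i\nu p}]=0$ for all real $\nu$. In terms of the characteristic function $\chi$ of $\mu$, which is twice differentiable, this reads
\[
2\chi'(\nu/2)\chi(\nu)=\chi(\nu/2)\chi'(\nu).
\]
Near the origin, $\phi=\chi'/\chi$ therefore satisfies $\phi(\nu)=2^j\phi(2^{-j}\nu)$ for all $j\ge0$. Letting $j\to\infty$ gives $\phi(\nu)=\nu\phi'(0)=-\nu$. So $\chi(\nu)=e^{-\nu^2/2}$ near the origin, and $\mu$ has all the moments of the standard Gaussian. These moments determine the law, a contradiction. For symmetric $\mu$, the pair $(r,p)$ is symmetric, so $\E[r\cos\nu p]=0$.
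\end{proof}

\subsection{The System and the Cost}

We choose the following rational constants, in order.
\begin{enumerate}
\item Take $0<\epsilon\le1/10$ with $\epsilon(\nu^2+\nu+2)\le1/2$. Any smaller value will also do.
\item Take $\beta>0$ with $\beta\le\epsilon^2\rho^2/2\le(1+\epsilon)\beta$. Since $|\rho|\le1$, we have $\beta\le1/200$.
\item Let $\bar\psi(p)$ be the $L^2$ projection of $\psi(p)$ onto the span of $1$ and $p$. Its slope is at most $2/\sqrt5$ in absolute value. Take $\lambda_0,\lambda_1$ with $|\lambda_1|\le1$ and $\|\lambda_0+\lambda_1p-\bar\psi(p)\|_2^2\le\beta$. If $\mu$ is symmetric, take $\lambda_0=0$.
\end{enumerate}
Define
\[
h(p,y)=\tfrac12(p^2+y^2)+\epsilon\big[(\lambda_0+\lambda_1p)y-\psi(p)\sin y\big].
\]
The Hessian of the bracket has norm at most $\nu^2+\nu+2$, so $\frac12I\preceq\nabla^2h\preceq\frac32I$. If $\mu$ is symmetric, then $h(-p,-y)=h(p,y)$.

The system has state $x=(\xi,p,q)\in\R\times\R\times\R^n$ and action $u=(v,y)\in\R^n\times\R$. It evolves by
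\begin{equation}\label{eq:gadget}
\xi_{t+1}=w_t^\xi,\qquad p_{t+1}=\xi_t/2+w_t^p,\qquad q_{t+1}=v_t+w_t^q .
\end{equation}
The block $q$ is a noisy memory, and $v$ writes to it. The cost is
\begin{equation}\label{eq:cost}
c(x,u)=\underbrace{\tfrac12\xi^2+\beta N(v)}_{\text{first stage}}+\underbrace{\tfrac\beta4|q|^2+h(p,y)}_{\text{second stage}} .
\end{equation}
The function $N$ will be chosen later. It is differentiable, it satisfies $N(av)=a^2N(v)$ for all real $a$, and $N(v)-|v|^2/4$ is convex. Hence $c$ is $(\beta/2)$-strongly convex. We write $\tilde N(k)=N(k)+|k|^2/4$.

\subsection{The Value of Memory}

Suppose that the controller writes $v=k\xi$, and one round later plays an affine function $y$ of $(p,q)$. Let $\omega\sim\mu^{\otimes n}$ be independent of $(\xi,\zeta)$. The expected cost of the two stages is
\[
V(k;a,b,\ell)=\tfrac12+\tfrac{\beta n}4+\beta\tilde N(k)+\E\,h\big(p,\;a+bp+\ip{\ell}{k\xi+\omega}\big).
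\]
Let $V(k)$ be the infimum over $a,b\in\R$ and $\ell\in\R^n$. Doing nothing costs $V_0=V(0;0,0,0)=\frac98+\frac{\beta n}4$.

\begin{lemma}\label{lem:value}
Let $\varphi(k)=|k|^2/(1+\frac45|k|^2)$. Then
\[
\tilde N(k)-(1+3\epsilon)\varphi(k)-\epsilon^2\;\le\;\frac{V(k)-V_0}\beta\;\le\;\tilde N(k)-(1-\epsilon)\varphi(k).
\]
The upper bound is achieved by parameters with $a=0$, $|b|\le\epsilon$ and $|\ell|\le\epsilon|k|$.
\end{lemma}
\begin{proof}
Put $\theta=\ip{\ell}{k}$ and $y_0=a+(b+\frac25\theta)p$. The second argument of $h$ is then $y=y_0+\theta r+\ip{\ell}{\omega}$. Its three terms are orthogonal in $L^2$, so
\[
\E y^2=\|y_0\|_2^2+\tfrac45\theta^2+|\ell|^2 .
\]
We have $\partial_yh(p,0)=\epsilon(\lambda_0+\lambda_1p-\psi(p))$ and $|\partial_y^2h-1|\le\epsilon$. By Taylor's theorem, $\E h(p,y)-\E h(p,0)$ lies between the two values of
\[
\epsilon\,\E\big[y_0(\lambda_0+\lambda_1p-\bar\psi(p))\big]-\epsilon\rho\theta+\frac{1\pm\epsilon}2\,\E y^2 .
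\]
The first term is at least $-\epsilon\sqrt\beta\,\|y_0\|_2$. For $k\ne0$ we have $\frac45\theta^2+|\ell|^2\ge\theta^2/\varphi(k)$, with equality when $\ell$ is parallel to $k$. For $k=0$ we have $\theta=0$. Minimizing over $\|y_0\|_2$ and $\theta$ gives
\[
\E h(p,y)-\E h(p,0)\ge-\frac{\epsilon^2\beta+\epsilon^2\rho^2\varphi(k)}{2(1-\epsilon)}\ge-\beta\big(\epsilon^2+(1+3\epsilon)\varphi(k)\big).
\]
For the upper bound, take $y_0=0$ and take $\ell$ to be the multiple of $k$ for which $\theta=\epsilon\rho\varphi(k)/(1+\epsilon)$. These parameters have the stated sizes, and the difference is at most $-\epsilon^2\rho^2\varphi(k)/(2(1+\epsilon))\le-\beta(1-\epsilon)\varphi(k)$.
\end{proof}

Up to small errors, the benefit of memory depends only on the length of $k$, while its price $\tilde N(k)$ is ours to design. The next lemma shows that a proper learner cannot do better than $V$ by varying its gains, or by using their other entries.

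\begin{lemma}\label{lem:decouple}
Consider the system \eqref{eq:gadget}, and let $c$ be as in \eqref{eq:cost}.
\begin{enumerate}
\item For a proper learner with lag two, let $k_t$ be the coefficient of $\xi_t$ in $v_t$ under the gain $K_t$. For a proper learner with lag one and Rademacher noise, let $k_t=\xi_tv_t$. In both cases, whatever sequence of costs the learner is shown,
\[
\E\sum_{t=1}^Tc(z_t)\ge\sum_{t=2}^{T-1}\E V(k_t)-O(1).
\]
\item Under the fixed gain $v=k\xi$, $y=bp+\ip{\ell}{q}$, the closed-loop matrix squares to zero, and
\[
\E\sum_{t=1}^Tc(z_t)\le(T-2)V(k;0,b,\ell)+O(n).
\]
Here the implied constant also depends on bounds for $N(k)$, $|b|$ and $|\ell|$.
\end{enumerate}
Apart from the lag-one case, the same holds when $h(p,y)$ is replaced by $h(p,y+a_0)$, in both $c$ and $V$, for a constant $a_0$.
\end{lemma}
\begin{proof}
For $2\le t\le T-1$, let $\Gamma_t$ be the first-stage cost of round $t$ plus the second-stage cost of round $t+1$. The total cost is $\sum_t\Gamma_t$ plus four leftover stage costs. Each leftover is bounded below by a constant, and has mean $O(n)$ under the fixed gain. That gain has $\E\Gamma_t=V(k;0,b,\ell)$, and its closed loop maps $(\xi,p,q)$ to $(0,\xi/2,k\xi)$. This proves part 2. For part 1 it remains to show that $\E\Gamma_t\ge\E V(k_t)$.

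\emph{Lag two.} Write $\xi=\xi_t=w^\xi_{t-1}$, $\zeta=w^p_t$ and $\omega=w^q_t$. Condition on the seed and on all other noise coordinates. The gains $K_t$ and $K_{t+1}$ depend only on states up to $x_{t-1}$, so they are now fixed. So are $p_t$, $q_t$ and $\xi_{t+1}$. Hence, for some fixed $e,a,b,\ell$,
\[
v_t=k_t\xi+e,\qquad q_{t+1}=k_t\xi+e+\omega,\qquad y_{t+1}=a+bp_{t+1}+\ip{\ell}{k_t\xi+\omega}.
\]
Convexity and homogeneity give $N(k_t\xi+e)\ge\xi^2N(k_t)+\xi\ip{\nabla N(k_t)}{e}$, and the right side has mean $N(k_t)$. The mean of $|q_{t+1}|^2$ is at least $|k_t|^2+n$. So the conditional mean of $\Gamma_t$ is at least $V(k_t;a,b,\ell)\ge V(k_t)$.

\emph{Lag one, Rademacher noise.} Condition on the seed and on $w_1,\dots,w_{t-1}$. This fixes $\xi_t\in\{\pm1\}$, the vector $v_t=k_t\xi_t$, and the gain $K_{t+1}$. We have $N(v_t)=N(k_t)$, and $|q_{t+1}|^2$ has mean $|k_t|^2+n$. Write
\[
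y_{t+1}=a\xi_{t+1}+bp_{t+1}+\ip{\ell}{k_t\xi_t+\omega}.
\]
By Jensen's inequality, deleting the independent centered term $a\xi_{t+1}$ does not increase the mean of $h$. For fixed $k,b,\ell$, the mean of $h(p,bp+\ip{\ell}{k\xi+\omega})$ given $\xi=1$ equals its mean given $\xi=-1$, since $h$ is even and $(\zeta,\omega)$ is symmetric. Both therefore equal the unconditional mean. So the conditional mean of $\Gamma_t$ is at least $V(k_t;0,b,\ell)\ge V(k_t)$.
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}: two memory cells}

Take $n=2$ and $N(v)=|v|^2/4+(v_1+v_2)^2$. The function $V(k;a,b,\ell)$ is continuous. It is also coercive, by the strong convexity of $h$ and the formula for $\E y^2$ above. Let $(k^*,a^*,b^*,\ell^*)$ attain its minimum $V^*$.

We claim that $k_1^*\ne k_2^*$. If $k_1=k_2$, then $\tilde N(k)=\frac52|k|^2$, and Lemma~\ref{lem:value} gives $V(k)\ge V_0-\beta/100$. At $k=(\frac12,-\frac12)$ we have $\tilde N(k)=\frac14$ and $\varphi(k)=\frac5{14}$, so $V(k)\le V_0-\beta/14$. This proves the claim.

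Now replace $h(p,y)$ by $h(p,y+a^*)$. This leaves $V(k)$ unchanged and makes $a^*=0$. For symmetric $\mu$ no change is needed, since $V$ is even and strictly convex in $a$. The parameters $(k^*,b^*,\ell^*)$ define a fixed gain $K_+$. Exchanging the two memory cells gives a gain $K_-$ with the same value $V^*$. Both lie in $\K(\kappa,1/2)$ for a constant $\kappa$.

Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs, and set
\[
c_t(x,u)=c(x,u)+\tfrac\beta8\,\sigma_t\,\xi\,(v_1-v_2).
\]
These costs are $(\beta/4)$-strongly convex with $2$-Lipschitz gradients, so Assumption~\ref{ass:cost} holds.

We may assume that $\E|z_t|^2<\infty$ for all $t$ and all signs, since otherwise some sequence gives infinite regret. The pair $z_t$ is independent of $\sigma_t$, so the added term has mean zero for the learner. By Lemma~\ref{lem:decouple},
\[
\E_\sigma J_T(\mathcal A)\ge(T-2)V^*-O(1).
\]
Under $K_\pm$, the product $\xi(v_1-v_2)$ has mean $\pm(k_1^*-k_2^*)$ in every round $t\ge2$, and vanishes in round $1$. Hence
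\[
\min\{J_T(K_+),J_T(K_-)\}\le(T-2)V^*+O(1)-\tfrac\beta8\,|k_1^*-k_2^*|\,\Big|\sum_{t=2}^T\sigma_t\Big| .
\]
By Khintchine's inequality, the last factor has mean at least $\sqrt{(T-1)/3}$. The regret averaged over the signs is therefore $\Omega(\sqrt T)-O(1)$, and some sequence of signs attains at least this average. \qed

\subsection{Proof of Theorem~\ref{thm:hard}: many memory cells}

For a graph with $n$ vertices and edge set $E$, let $U$ be the least number of edges left uncut by a bipartition of the vertices. We use the gap hardness of bounded-degree \textsc{Max-Cut} \cite{bk} in the following form. There are rationals $0<a_0<a_1$ such that, for graphs of maximum degree three, it is NP-hard to distinguish $U\le a_0n$ (a \emph{yes} instance) from $U\ge a_1n$ (a \emph{no} instance).

\paragraph{The price of writing.} Define
\[
N_0(v)=6n\|v\|_\infty^2+\sum_{ij\in E}(v_i+v_j)^2,\qquad N_1(v)=\min_{v'\in\R^n}\big\{N_0(v')+|v-v'|^2\big\},
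\]
and let $m=6+4U/n$. We claim that
\begin{equation}\label{eq:sphere}
\min_{|v|=1}N_1(v)=\frac m{m+1}.
\end{equation}
The degree bound gives $\sum_{ij\in E}(v_i+v_j)^2\le6|v|^2$, so the quadratic form $m|v|^2-\sum_{ij\in E}(v_i+v_j)^2$ is convex. Its maximum over $[-1,1]^n$ is therefore attained at a sign vector, and equals $mn-4U=6n$. By homogeneity, $N_0(v)\ge m|v|^2$ for all $v$, with equality along an optimal sign vector. For $|v|=1$ it follows that $N_1(v)\ge\min_{a\ge0}\{ma^2+(1-a)^2\}=m/(m+1)$, with equality in that same direction. This proves \eqref{eq:sphere}.

The function $N_1$ is a Moreau envelope, so it is convex with a $2$-Lipschitz gradient. It inherits the homogeneity of $N_0$. Its value at a rational point is that of a convex quadratic program, and can be computed exactly in polynomial time \cite{ktk}.

Let $\vartheta_0<\vartheta_1$ be the values of $m/(m+1)$ at $U=a_0n$ and $U=a_1n$, and put
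\[
N(v)=\frac{|v|^2}4+\frac{N_1(v)}{\vartheta_0+\vartheta_1},\qquad g=\frac{\vartheta_1-\vartheta_0}{2(\vartheta_0+\vartheta_1)} .
\]
Here $g\in(0,1)$ is an absolute constant. By \eqref{eq:sphere}, the minimum of $\tilde N$ on the unit sphere is at most $1-g$ for a yes instance, and at least $1+g$ for a no instance. We use the cost \eqref{eq:cost} with this $N$ and with $\epsilon\le g/10$, and we take $\K=\K(2,1/2)$. The cost is specified by the graph and finitely many rationals that depend only on $\mu$. It satisfies Assumption~\ref{ass:cost} with $\alpha=\beta/2$ and $G=2$.

\paragraph{The gap.} Call $k$ a \emph{witness} if $\tilde N(k)<(1+g)|k|^2$. A no instance has no witness. Since $\varphi(k)\le\min\{|k|^2,5/4\}$, Lemma~\ref{lem:value} gives
\begin{equation}\label{eq:no}
V(k)\ge V_0-\beta g^2/100-2\beta\cdot\mathbf 1\{k\text{ is a witness}\}.
\end{equation}
For a yes instance, choose $k$ with $|k|^2=g/4$ and $\tilde N(k)\le(1-g)|k|^2$. Then $(1-\epsilon)\varphi(k)\ge(1-\frac3{10}g)|k|^2$. Lemma~\ref{lem:value} provides $b$ and $\ell$ with
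\begin{equation}\label{eq:yes}
V(k;0,b,\ell)\le V_0-\beta g^2/8 .
\end{equation}
The corresponding gain and its closed-loop matrix both have norm at most one, so the gain lies in $\K$.

Let $\delta=\beta g^2/25$. A fixed gain is a proper learner. So by Lemma~\ref{lem:decouple}, the optimal average cost is at least $V_0-\beta g^2/100$ for a no instance, and at most $V_0-\beta g^2/8$ for a yes instance. These two rationals differ by more than $2\delta$, which proves part 1.

For part 2, suppose that a polynomial-time proper learner has regret at most $\delta T+\poly(d)$. Simulate it for $T$ rounds, and accept if some $k_t$ is a witness. A no instance is never accepted. For a yes instance, Lemma~\ref{lem:decouple} with \eqref{eq:no} and \eqref{eq:yes} gives
\[
\Reg\ge(T-2)\,\beta\,\big(g^2/10-2\Pr[\text{accept}]\big)-O(n).
\]
When $T$ is a sufficiently large polynomial in $n$, this forces $\Pr[\text{accept}]\ge g^2/40$. A constant number of repetitions then shows that $\mathrm{NP}\subseteq\mathrm{RP}$. \qed

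\section{Conclusion}

Among i.i.d.\ laws for the noise coordinates, the Gaussian is the only one under which state feedback attains logarithmic regret on all systems and all strongly convex costs. Under every other law, properness has both a statistical and a computational price, and a second gain removes the statistical one. We do not know whether a controller with memory independent of $T$ can attain logarithmic regret under every law in time polynomial in the dimension. We also leave open whether the lower bounds hold with lag one for all non-Gaussian laws, as they do for the Rademacher law.

\begin{thebibliography}{99}

\bibitem{abhks}
N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade, and K.~Singh.
Online control with adversarial disturbances. In \emph{ICML}, 2019.

\bibitem{ahs}
N.~Agarwal, E.~Hazan, and K.~Singh.
Logarithmic regret for online control. In \emph{NeurIPS}, 2019. arXiv:1909.05062.

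\bibitem{akbari}
M.~Akbari, B.~Gharesifard, and T.~Linder.
An iterative Riccati algorithm for online linear quadratic control. arXiv:1912.09451, 2019.

\bibitem{audibert}
J.-Y.~Audibert.
Progressive mixture rules are deviation suboptimal. In \emph{NIPS}, 2007.

\bibitem{bk}
P.~Berman and M.~Karpinski.
On some tighter inapproximability results. In \emph{ICALP}, 1999.

\bibitem{bt}
V.~Blondel and J.~Tsitsiklis.
NP-hardness of some linear control design problems. \emph{SIAM Journal on Control and Optimization}, 35(6), 1997.

\bibitem{cohen}
A.~Cohen, A.~Hassidim, T.~Koren, N.~Lazic, Y.~Mansour, and K.~Talwar.
Online linear quadratic control. In \emph{ICML}, 2018.

\bibitem{dbd}
I.~Diaz-Bobillo and M.~Dahleh.
State feedback $\ell_1$-optimal controllers can be dynamic. \emph{Systems \& Control Letters}, 19(2), 1992.

\bibitem{fklms}
D.~Foster, S.~Kale, H.~Luo, M.~Mohri, and K.~Sridharan.
Logistic regression: The importance of being improper. In \emph{COLT}, 2018.

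\bibitem{fs}
D.~Foster and M.~Simchowitz.
Logarithmic regret for adversarial online control. In \emph{ICML}, 2020.

\bibitem{gvw}
S.~Geulen, B.~V\"ocking, and M.~Winkler.
Regret minimization for online buffering problems using the weighted majority algorithm. In \emph{COLT}, 2010.

\bibitem{hak}
E.~Hazan, A.~Agarwal, and S.~Kale.
Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

\bibitem{hkl}
E.~Hazan, T.~Koren, and K.~Levy.
Logistic regression: Tight bounds for stochastic and online optimization. In \emph{COLT}, 2014.

\bibitem{ito}
K.~Ito and T.~Tsuchiya.
Online control of linear systems under unbounded noise. arXiv:2402.10252, 2024.

\bibitem{klr}
A.~Kagan, Yu.~Linnik, and C.~R.~Rao.
\emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.

\bibitem{ktk}
M.~Kozlov, S.~Tarasov, and L.~Khachiyan.
The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 20(5), 1980.

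\bibitem{lbw}
W.~S.~Lee, P.~Bartlett, and R.~Williamson.
The importance of convexity in learning with squared loss. \emph{IEEE Transactions on Information Theory}, 44(5), 1998.

\bibitem{simchowitz}
M.~Simchowitz.
Making non-stochastic control (almost) as easy as stochastic. In \emph{NeurIPS}, 2020.

\bibitem{ssh}
M.~Simchowitz, K.~Singh, and E.~Hazan.
Improper learning for non-stochastic control. In \emph{COLT}, 2020.

\bibitem{wits}
H.~Witsenhausen.
A counterexample in stochastic optimum control. \emph{SIAM Journal on Control}, 6(1), 1968.

\bibitem{xu}
Y.~Xu.
Online control via counterfactual tracking. arXiv:2607.13029, 2026.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs of Lemmas \ref{lem:suff} and \ref{lem:net}}\label{app:routine}

\begin{proof}[Proof of Lemma~\ref{lem:suff}]
We follow \cite{abhks}. Allow $M$ to be any square-summable sequence of matrices. The signal $\sum_iM^{[i-1]}w_{t-i}$ has $L^2$ norm $\|M\|_F$, and $\sum_i\|(A-B\fixedK)^i\|\le\kappa^2/\gamma$. Therefore
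\[
\|z(0)\|_2\le C,\qquad\|z(M)-z(M')\|_2\le C\|M-M'\|_F .
\]
Fix $K\in\K$. Its steady state is $\bar x_t=\sum_{i\ge0}(A-BK)^iw_{t-1-i}$, with action $-K\bar x_t=-\fixedK\bar x_t+(\fixedK-K)\bar x_t$. This is also the steady state of the infinite sequence $M_K^{[i]}=(\fixedK-K)(A-BK)^i$.

Let $M$ consist of the first $H$ terms of $M_K$. Then $\|M\|_F\le C$ and $\|M-M_K\|_F\le C(1-\gamma)^H\le C/T$. In particular, both $M$ and $0$ lie in $\M$ for some $R\le C$ that does not depend on $K$. Also $\|z_t^K-(\bar x_t,-K\bar x_t)\|_2\le C(1-\gamma)^{t-1}$. By \eqref{eq:lip},
\[
f_t(M)\le\E c_t(z_t^K)+C/T+C(1-\gamma)^{t-1}.
\]
Summing over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
The bound on $|\Net|$ is the volume bound for separated subsets of a ball of radius $\kappa$, in a normed space of dimension at most $d^2$. For $K\in\K$, the triangle inequality gives $\|x_t^K\|_2\le\kappa^2\gamma^{-1}\sup_s\|w_s\|_2$, so $\|z_t^K\|_2\le C$. Together with \eqref{eq:lip}, this provides $L$ and $D$. Finally,
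\[
x^K_{t+1}-x^{K'}_{t+1}=(A-BK)(x^K_t-x^{K'}_t)-B(K-K')x_t^{K'},
\]
so $\|z_t^K-z_t^{K'}\|_2\le C\|K-K'\|$. Hence $|J_T(K)-J_T(K')|\le CT\|K-K'\|$. By maximality, every $K\in\K$ is within $1/T$ of $\Net$.
\end{proof}

\section{Logarithmic Regret Is Unavoidable}\label{app:log}

For completeness we adapt the standard Bayesian argument for the squared loss. It applies to every $\mu$ and every learner. Take the scalar system $A=B=0$ with costs $c_t(x,u)=x^2+(u-\theta_tx)^2$. Draw $\theta$ uniformly from $[0,1]$, and let the $\theta_t$ be i.i.d.\ Bernoulli variables with mean $\theta$, independent of the noise.

For $t\ge2$ we have $\E x_t^2=1$. The learner's expected value of the second term of $c_t$ is therefore at least
\[
\E\,\mathrm{Var}(\theta_t\mid\theta_1,\dots,\theta_{t-1})=\frac16+\frac1{6(t+1)} .
\]
For the gain $K=-\theta$, the same term has mean $1/6$. The first term is the same for all policies. So the average regret is at least $\sum_{t=2}^T1/(6(t+1))=\Omega(\log T)$.

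\end{document}
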